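# Order-Optimal Randomized Test Plans with Single Wildcard Rules for Quantitative Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantitative group testing, $d$ defective items are to be found among $n$ by tests that count the defective items in a group. With arbitrary groups, the optimal number of tests is $\Theta(d\log(n/d)/\log d)$. Nested plans, whose groups are much simpler, need a factor $\log d$ more. We show that simple groups do not force this loss. Give the $n=2^w$ items $w$-bit addresses, and require each tested group to be the set matching a single wildcard rule, that is, a word over $\{0,1,*\}$. For all $2\le d\le n/2$, a randomized adaptive plan of such tests identifies any defective set with $O(d\log(n/d)/\log d)$ tests in expectation and error probability at most $d^{-10}$. This order is optimal even among plans with arbitrary groups. The error can be removed at the same order when $d\le n^{1-\gamma}$ for a fixed $\gamma>0$. Counts are assumed exact, and the plan is not computationally efficient. We also give a deterministic non-adaptive plan of $O(n/\log n)$ wildcard tests, with polynomial-time construction and decoding, which is order optimal when $\Omega(n)\le d\le n/2$.

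**Index Terms:** Group testing, coin weighing, wildcard rules, subcube queries, heavy hitter detection, polynomial Freiman–Ruzsa theorem.

## I. Introduction

### A. Quantitative Group Testing

A population of $n$ items contains $d$ defective ones. A quantitative test selects a group and returns the number of its defective members. A test has at most $d+1$ outcomes, so the counting bound is $\log\binom nd/\log(d+1)$. This is smaller than the bound for Boolean tests by a factor of about $\log d$.

When arbitrary groups may be tested, this saving can be realized. It has been known since the 1960s that $O(n/\log n)$ tests identify an arbitrary subset [2]–[4]. For $2\le d\le n/2$, the order $d\log(n/d)/\log d$ was attained by Grebinski and Kucherov [5], and in polynomial time by Bshouty [6].

### B. Wildcard Group Testing

Wang, Zhao and Chuah [1] applied quantitative group testing to the detection of heavy flows in a network. A router measures a group of flows by storing a rule in ternary content-addressable memory (TCAM), where entries are scarce. A rule is a word over $\{0,1,*\}$. There are only $3^w$ rules on $w$-bit addresses, so most groups need $\Omega(n/\log n)$ rules to describe.

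The authors of [1] therefore studied nested plans, whose groups can be kept contiguous. Building on Aigner and Schughart [8], they found the optimal nested plan in closed form. It uses $\Theta(d\log(n/d))$ tests, the same order as Boolean testing, and they raised the question of realizing the gain of $\log d$.

The known plans thus either realize the gain or use simple groups. We ask whether one plan can do both, with every test being a single rule.

### C. Main Results and Applications

The answer is yes, for every $n=2^w$ and $2\le d\le n/2$, provided counts are exact and randomization is allowed.

- A randomized adaptive wildcard plan uses $O(d\log(n/d)/\log d)$ tests in expectation, with error probability at most $d^{-10}$. With $O(d)$ further tests it makes no error (Theorem 1).
- If $n$ is at most a fixed power of $d$ and the defective set has any known prior of entropy $H$, then $O(H/\log d+d^{1-\gamma})$ tests suffice on average, for some $\gamma>0$ and with average error at most $d^{-10}$ (Theorem 2).
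- A fixed list of $O(n/\log n)$ rules, computable in polynomial time, identifies every defective set (Theorem 3).

Theorems 1 and 2 count tests only, and all our constants are large. To our knowledge, the best previous bound for single-rule tests in this generality was the $O(d\log(n/d))$ given by bisection.

The proof of Theorem 1 has two parts. The first shows that a full table of subcube counts can be learned at a logarithmic number of bits per test, up to a lower-order term, whatever its distribution. Arbitrary dependence has to be allowed, because earlier answers create it. The second shows that counts on an arbitrary set of addresses are determined by a small family of such tables.

### D. Discussion of Related Work

*1) Restricted groups.* Martinsson [7] gives a general method for speeding up games with integer feedback. It combines queries from independent subgames by addition, and a union of subcubes is generally not a subcube. Additive queries on hypergraphs are rules over $\{0,*\}$. For hypergraphs of bounded rank, which correspond to addresses with boundedly many ones, Bshouty and Mazzawi [10] attain the counting bound up to a factor depending on the rank. For unbounded rank, the upper and lower bounds of Erginbas, Kang, Polito and Ramchandran [11] differ by a logarithmic factor. Section V shows that two symbols cannot give our result. Boolean tests on boxes are studied in [12], and adaptive traffic measurement with TCAM rules in [9].

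*2) Techniques.* Extracting several bits from one count through divisibility goes back to Lindström [3] and to Cantor and Mills [4]. We use the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [13], and a case of Tao's entropic Balog–Szemerédi–Gowers argument [14]. Lemma 3 and inequality (9) adapt the union–intersection induction in Pajor's proof of the Sauer–Shelah lemma [15]. The choice of scale in Lemma 6 is a form of correlation rounding [16]. The checksum in Appendix C is that of Varshamov and Tenengolts [17].

## II. Problem Formulation

Logarithms are to base 2. The items are the $n=2^w$ addresses in $\{0,1\}^w$. A *pattern* $a\in\{0,1,*\}^w$ matches the addresses that agree with it outside its stars. These addresses form a subcube. For a function $x$ on $\{0,1\}^w$, let $x(a)$ be the sum of $x$ over this subcube. A *wildcard test* returns $x(a)$, where $x$ is the indicator of the defective set $\mathcal D$.

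Let $W_\delta(n,d)$ be the infimum of the numbers $t$ for which some randomized adaptive wildcard plan has the following guarantee. For every $\mathcal D$ of size $d$, it makes at most $t$ tests in expectation and outputs $\mathcal D$ with probability at least $1-\delta$.

The test $*\cdots*$ reveals $d$ if it is unknown. The case $d>n/2$ reduces to $n-d$ by complementation. Other population sizes can be padded with non-defective items.

**Definition 1.** A *template* is a word $T\in\{0,1,*,\square\}^w$. Its dimension $\dim T$ is its number of boxes $\square$. The *table* $x[T]$ is the function on $\{0,1\}^{\dim T}$ whose value at $u$ is $x(a)$, where $a$ is $T$ with its boxes filled by $u$.

A wildcard test on a table is a wildcard test on $x$, and a table of a table is a table of $x$. The *marginal* of $x$ on a set of coordinates is the table with boxes on those coordinates and stars elsewhere.

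## III. Order-Optimal Wildcard Test Plans

### A. The Combinatorial Formulation

**Theorem 1.** *For all $n=2^w$ and $2\le d\le n/2$, with absolute implied constants,*
$$W_{d^{-10}}(n,d)=\Theta\!\left(\frac{d\log(n/d)}{\log d}\right),\qquad W_0(n,d)=O\!\left(d+\frac{d\log(n/d)}{\log d}\right).$$

The two bounds have the same order when $d\le n^{1-\gamma}$ for a fixed $\gamma>0$.

The lower bound is the usual counting argument, and it holds for arbitrary groups. Suppose a plan has expected cost $t$ and error at most $1/4$. When stopped after $4t$ tests, it still succeeds with probability at least $1/2$. For some fixing of its random choices it identifies half of all $d$-sets, so
$$(d+1)^{4t}\ge\tfrac12\tbinom nd. \tag{1}$$
We prove the upper bounds in Section IV.

### B. The Probabilistic Formulation

**Theorem 2.** *For each fixed $K\ge2$ there is $\gamma>0$ with the following property. Let $n\le d^K$, and let $\mathcal D$ be a random $d$-set with any known distribution. Some randomized adaptive wildcard plan makes*
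$$O_K\!\left(H(\mathcal D)/\log d+d^{1-\gamma}\right)$$
*tests on average and has average error probability at most $d^{-10}$.*

### C. A Deterministic Non-Adaptive Plan

**Theorem 3.** *For every $n=2^w\ge2$ there is a list of $O(n/\log n)$ wildcard tests whose answers determine every subset of $\{0,1\}^w$. The list can be constructed, and its answers decoded, in time polynomial in $n$.*

By (1), this is order optimal when $\Omega(n)\le d\le n/2$. The proof, given in Appendix C, is independent of the other two.

## IV. Properties of Tables and Proof of Theorems 1 and 2

Prefix bisection finds $\mathcal D$ with at most $dw$ tests. This proves both theorems for bounded $d$, so we assume from now on that $d$ is large. Since we will work with marginals, $x$ may be any nonnegative integer function with total $d$.

### A. Properties of Tables

It is convenient to allow one more kind of question. An *audit* names a template $T$ of dimension $b\ge(\log d)^{1/3}$, a modulus $q\le2d$, and a guess for $x[T]\bmod q$. It reports whether the guess is right, and it costs $\lceil(7/4)^b\rceil$. An *ideal plan* is a deterministic adaptive plan that uses audits and unit-cost wildcard tests.

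To simulate an audit, test $\lceil(7/4)^b\rceil$ independent uniform patterns in the table and compare the answers with the guess modulo $q$. If a table over $\mathbb Z_q$ is nonzero, so are at least two of the three tables obtained by putting $0$, $1$ or $*$ in its first coordinate. By induction, each random pattern exposes a wrong guess with probability at least $(2/3)^b$. A simulated audit therefore errs with probability at most
$$\xi=\exp\!\big(-(7/6)^{(\log d)^{1/3}}\big).$$
For large $d$, this is below any fixed negative power of $d$.

Put $\varepsilon=10^{-4}$. A family $\mathcal T$ of templates *determines* $P\subseteq\{0,1\}^w$ if zero is the only integer function $z$ supported on $P$ with $z[T]=0$ for all $T\in\mathcal T$. Define
$$\Phi(P)=\min\Big\{\sum_{T\in\mathcal T}2^{(1-\varepsilon)\dim T}:\ \mathcal T\text{ determines }P\Big\}.$$

*Properties:*

**[P1]** Let $x$ have any known distribution, and let $k=\dim T\ge(\log d)^{2/5}$. Some ideal plan learns $x[T]$ at expected cost at most
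$$10^5\Delta/k+2^{(1-\varepsilon)k},$$
where $\Delta$ is the expected decrease in the entropy of $x$ caused by the plan. Its cost is at most $4^k$ on every branch.

**[P2]** There is an absolute constant $c>0$ such that, whenever $K\ge2$, $\ell>0$, $w\le K\ell$ and $|P|\le2^\ell$,
$$\Phi(P)\le K\,2^{(1-c/\sqrt K)\ell}.$$

These are proved in Appendices A and B. Together they give the following lemma.

**Lemma 1.** *Let $2\le K\le\log d$ and $w\le K\log d$, and let $x$ have any known distribution. Some ideal plan learns $x$ at expected cost*
$$O\!\left(\sqrt K\,H(x)/\log d\right)+wK\,d^{\,1-c/(2\sqrt K)}.$$
*The last term is at most $d/\log d$. The cost is at most $wKd\,4^w$ on every branch.*

*Proof.* We learn the marginal $x_i$ on the first $i$ coordinates for $i=1,\dots,w$. Suppose $x_{i-1}$ is known, with support $P$. It suffices to learn $y(u)=x_i(u1)$, which is supported on $P$.

Let $k_0=c\log d/(2\sqrt K)$, so that $k_0\ge(\log d)^{2/5}$. By [P2] with $\ell=\log d$, some family determining $P$ has
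$$\sum_T2^{(1-\varepsilon)\dim T}\le Kd\,2^{-2k_0}.$$
Learn its tables of $y$ one after another. Read a table of dimension below $k_0$ entry by entry, at cost at most $2^{k_0}2^{(1-\varepsilon)\dim T}$. For each other table, apply [P1] to the current posterior distribution.

Over the whole process, the expected entropy decreases sum to at most $H(x)$. The expected cost is thus at most $10^5H(x)/k_0+wKd\,2^{-k_0}$. The last term is at most $d/\log d$, because $wK\le\log^3d$ and $k_0\ge(c/2)\sqrt{\log d}$. The bound on every branch holds because each family has at most $Kd$ members. ∎

### B. Proof of Theorem 1

*Step 1: From priors to the worst case.* Fix a set of coordinates. Suppose that, for every prior on $\mathcal D$, some ideal plan learns the marginal on these coordinates at expected cost at most $B\le d^2$.

There are finitely many ideal plans that never repeat a question and are correct for every $\mathcal D$. Our supposition supplies such a plan for each prior of full support, and these priors are dense. By the minimax principle [18], some distribution on correct ideal plans has expected cost at most $B$ for every $\mathcal D$.

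Sample a plan and run it with simulated audits. Restart with fresh randomness if its cost would exceed $2B$, or if it receives an answer for which it has no branch. A run contains an audit error with probability at most $2B\xi$, and it finishes with probability at least $1/2-2B\xi\ge1/3$. We thus use $O(B)$ tests in expectation and err with probability at most $6B\xi\le d^{-10}$.

To remove the error, test the at most $d$ points in the support of the proposed marginal. Both it and the true marginal are nonnegative with total $d$, so they are equal if they agree at these points. Repeating until the check succeeds gives a zero-error plan with expected cost $O(B+d)$.

*Step 2: The case $n\le d^2$.* Apply Lemma 1 with $K=2$. Since $H(x)\le d\log(en/d)$, we may take $B=O(d\log(n/d)/\log d)$. Step 1 gives both claims.

Assume from now on that $n>d^2$. Then $\log(n/d)\ge w/2$, so it suffices to find a zero-error plan with expected cost $O(dw/\log d)$.

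*Step 3: A block of $v$ coordinates, where $\log d\le v\le\log^2d$.* Halve the block recursively until each piece has at most $2\log d$ coordinates. The marginal on a final piece has entropy at most $2d\log d$, so Lemma 1 learns it at cost $O(d)$.

Now take a larger piece, with $v'$ coordinates, whose two halves have known marginals. Its own marginal is specified by a matching between two lists of $d$ strings. Its posterior entropy is therefore at most $\log d!\le d\log d$. Lemma 1 with $K=v'/\log d$ learns it at cost $O(d\sqrt{v'/\log d})$.

Depth $i$ of the recursion thus costs
$$O\!\left(2^i\,d\sqrt{v/(2^i\log d)}\right).$$
These terms grow geometrically, and the last depth has $2^i=O(v/\log d)$. The total is $O(dv/\log d)$. By Step 1, the marginal on the block can be learned without error at this expected cost. This finishes the proof when $w\le\log^2d$.

*Step 4: Joining blocks.* If $w>\log^2d$, divide the coordinates into blocks of sizes between $\frac13\log^2d$ and $\log^2d$. Learn the marginal on each block by Step 3. It remains to show that one more block can be joined to those already joined with $O(d\log d)$ tests, since the total is then $O(dw/\log d)$.

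We find the $d$ joint strings one at a time, with multiplicity, and subtract those already found from every answer. Choose a string $p$ on the old blocks that still has an unfound item. We maintain a prefix $\rho$ on the new block and a set $Q$ of extensions of $\rho$, with two invariants:

- some unfound item matches $(p,\rho)$;
- every such item has its new-block string in $Q$.

Initially $\rho$ is empty and $Q$ is the support of the marginal on the new block.

While $|Q|\ge2$, extend $\rho$ by the more popular next bit until reaching a prefix $\rho'$ shared by at most $2/3$ of $Q$. This prefix is shared by at least $1/3$ of $Q$. Test $(p,\rho')$, with stars elsewhere. If the answer is positive, replace $\rho$ by $\rho'$ and keep only its extensions in $Q$. Otherwise delete those extensions from $Q$. Both invariants are preserved, and after $O(\log d)$ tests an item has been found. ∎

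### C. Proof of Theorem 2

We may assume that $d$ is large in terms of $K$. Run the plan of Lemma 1 with simulated audits, stopping if an answer has no branch. Every branch costs $d^{O(K)}$, so an audit error occurs with probability at most $d^{O(K)}\xi\le d^{-10}$. Runs with an error add at most $d^{O(K)}\xi\le1$ to the expected cost. The result follows with $\gamma=c/(4\sqrt K)$. ∎

## V. Comparison between Wildcard and Other Tests

The table summarizes the known orders. Randomized plans may err with probability at most $1/4$.

| Allowed groups | Number of tests | Reference |
|---|---|---|
| Nested, deterministic | $\Theta(d\log(n/d))$ | [1], [8] |
| Intervals, randomized | $\Omega(d\log(n/d))$ | Proposition 1 |
| Rules over $\{1,*\}$ or $\{0,*\}$, randomized, $d=n/2$ | $\Omega(n)$ | Proposition 1 |
| Rules over $\{0,1,*\}$, randomized | $\Theta(d\log(n/d)/\log d)$ | Theorem 1 |
| Arbitrary, deterministic | $\Theta(d\log(n/d)/\log d)$ | [5], [6] |

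The next proposition shows that randomization alone does not explain the gain.

**Proposition 1.** *Consider randomized plans with error probability at most $1/4$.*

*(a) If all groups are intervals in a fixed order, as prefix rules are, then $\Omega(d\log(n/d))$ tests are needed in expectation.*

*(b) If $d=n/2$ and all patterns are over $\{1,*\}$, or all are over $\{0,*\}$, then at least $(n-1)/2$ tests are needed in expectation.*

*Proof.* (a) Replace each interval by two initial segments. A deterministic plan with $s$ such tests cuts the population into $s+1$ possibly empty parts, each cut splitting one earlier part. Given the ordered binary tree of splits and the final counts in the parts, one can replay the plan and recover every answer. The plan therefore has at most $4^s\binom{d+s}{s}\le2^{3s+d}$ outputs.

As in (1), expected cost $t$ now implies $2^{24t+d}\ge\frac12\binom nd$. Since $\log\binom nd\ge\log\binom{2d}d=(2-o(1))d$, the claim follows for large $d$. For bounded $d$ it follows from (1).

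(b) By symmetry, consider $\{1,*\}$. Let $x$ indicate the addresses of even weight. For $v\ne0$, obtain $x_v$ by flipping $x$ on $\{u:u\le v\}$, where the order is coordinatewise. Then $x-x_v$ equals $(-1)^{|u|}$ on this subcube and zero elsewhere. So $x_v$ also has $n/2$ ones, and only the pattern with ones exactly on the support of $v$ distinguishes it from $x$. On input $x$, the plan must make each of these $n-1$ tests with probability at least $1/2$. ∎

## VI. Application to Heavy Hitter Detection

In the model of [1], defective items are heavy flows, and a measurement reveals how many heavy flows a group contains. When this count is exact, Theorem 1 shows that using one TCAM rule per measurement costs only a constant factor relative to arbitrary groups. When a constant fraction of all addresses is heavy, Theorem 3 saves a factor of order $\log n$ over nested plans with a fixed list of rules.

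These are asymptotic statements about the noiseless model. Our plans use the parities of counts, and we make no claim for counts estimated from random packet arrivals.

## VII. Conclusion

For randomized adaptive plans with small error, single wildcard rules attain the order of the counting bound for all $2\le d\le n/2$. For $d$ linear in $n$, a deterministic non-adaptive plan does so as well. We have not obtained a deterministic or a polynomial-time plan of optimal order for general $d$. Both questions remain open, as does tolerance to noise.

## Appendix A: Proof of [P1]

All random variables have finite support. The *density* of a random table is its entropy divided by its number of entries.

### 1) Parities force an informative test

**Lemma 2.** *Let $Y$ be a random integer table of dimension $k$, and let $U=Y\bmod2$. Some pattern $a$ satisfies*
$$H(Y(a))\ge\frac{\lfloor k/3\rfloor}{216}\cdot\frac{H(U)}{2^k}.$$

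*Proof.* Assume $k\ge3$. For $a\in\{0,1,*\}^3$, let $Y_a$ and $U_a$ be the tables obtained by putting $a$ in the first three coordinates. We claim that, averaging over the 27 choices of $a$,
$$\mathbb E_aH(U_a)\ge\frac{H(U)}8,\qquad \mathbb E_aH(Y_a)\ge\frac{H(Y)}8+\frac{H(U)}{1728}. \tag{2}$$

Consider the 27 sets $B=B_1\times B_2\times B_3$, where each $B_i$ is a two-element subset of $\{0,1,*\}$. The eight tables $Y_a$ with $a\in B$ determine $Y$, and their parities determine $U$. Each $a$ lies in eight of these sets. Subadditivity and averaging give the first inequality.

Put $t_a=H(Y_a)-H(Y)/8$ and $s_B=\sum_{a\in B}t_a$. Then $s_B\ge0$ and $\sum_Bs_B=216\,\mathbb E_at_a$. The linear map $(t_a)\mapsto(s_B)$ is the third tensor power of the $3\times3$ matrix $J-I$, where $J$ is the all-ones matrix. The inverse of $J-I$ has entries $\pm\frac12$. Hence
$$\max_at_a\le\tfrac18\sum_Bs_B=27\,\mathbb E_at_a. \tag{3}$$

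Some $v\in\{0,1\}^3$ has $H(U_v)\ge H(U)/8$. By symmetry take $v=000$, and consider the eight patterns
$$000,\quad110,\quad101,\quad011,\quad111,\quad0{*}{*},\quad{*}0{*},\quad{*}{*}0.$$
Their tables determine $Y$, since they give the pairwise sums of $Y_{100},Y_{010},Y_{001}$. Moreover,
$$Y_{0**}+Y_{*0*}+Y_{**0}=3Y_{000}+2(Y_{100}+Y_{010}+Y_{001})+Y_{110}+Y_{101}+Y_{011}.$$
So $U_{000}$ is a function of the other seven tables. Summing over the eight patterns, we get $H(Y)\le\sum H(Y_a)-H(U_{000})$. Thus $\max_at_a\ge H(U)/64$, and (3) completes the proof of (2).

By (2), filling three coordinates at random does not decrease the expected parity density. It increases the expected integer density by at least $1/216$ times the parity density. Repeat this $\lfloor k/3\rfloor$ times. Some resulting table has density at least the claimed bound, and one of its entries has at least this much entropy. ∎

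### 2) Finding a table of constant parity density

Call a template $T$ *full* for a subspace $V\subseteq\mathbb F_2^{\{0,1\}^k}$ if $z\mapsto z[T]$ maps $V$ onto $\mathbb F_2^{\{0,1\}^{\dim T}}$.

**Lemma 3.** *A uniformly random $T\in\{0,1,*,\square\}^k$ is full for $V$ with probability at least $2^{-k}\dim V$.*

*Proof.* We induct on $k$, the case $k=0$ being clear. Split tables as $(z_0,z_1)$ by the first coordinate. Let $V_0,V_1,V_*$ be the images of $V$ under $z_0$, $z_1$ and $z_0+z_1$.

The spaces $\{y:(0,y)\in V\}$ and $\{y:(y,0)\in V\}$ have dimensions $\dim V-\dim V_0$ and $\dim V-\dim V_1$. Both lie in $V_*$. Their intersection $V_\square$ therefore satisfies
$$\dim V_0+\dim V_1+\dim V_*+\dim V_\square\ge2\dim V.$$
For each of the four symbols $s$, if $T'$ is full for $V_s$, then $sT'$ is full for $V$. Averaging the induction hypothesis over $s$ proves the lemma. ∎

We now quote [13, Theorem 1.8]. For random variables $X,Y$ in $\mathbb F_2^N$, put $\rho(X,Y)=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. The theorem gives, for every $X$, a subspace $V$ with
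$$\rho(X,\mathrm{Unif}(V))\le6\rho(X,X).$$
Let $\bar X$ be the coset of $V$ containing $X$. Then $2\rho(X,\mathrm{Unif}(V))=H(\bar X)+\dim V-H(X\mid\bar X)$, so
$$2H(X\mid\bar X)-\dim V\ge H(X)-12\rho(X,X). \tag{4}$$

**Lemma 4.** *Let $k$ be large, and let $U$ be a random table over $\mathbb F_2$ of dimension $k$ and density at least $2^{-k/300}$. There are a template $T$ of dimension $j\ge k/16$ and an event $E$, determined by $U$, such that*
$$\Pr(E)\ge\tfrac14\,2^{-k/300},\qquad H(U[T]\mid E)\ge2^{j-1}.$$

*Proof.* Put $g=1/150$. Split the current table, initially $U$, into halves $A,B$ by its first coordinate, and put $Z=A+B$. If one of $A,B,Z$ has density more than $1+g$ times that of the current table, move to it and repeat. Densities never exceed one, so there are at most $k/(300\log(1+g))<0.35k$ moves.

We end with tables $A,B,Z$ of dimension $k'\ge k/2$. Writing $H(A,B)=2h$, we have
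$$H(A),H(B),H(Z)\le(1+g)h,\qquad\delta:=h/2^{k'}\ge2^{-k/300}.$$
In particular, $H(A\mid Z)\ge(1-g)h$.

Let $(A',B')$ be a conditionally independent copy of $(A,B)$ given $Z$. The variable $A+A'=B+B'$ is a function of $(A,A')$ and also of $(B,B')$. Submodularity gives
$$H(A+A')+H(A,A',B,B')\le H(A,A')+H(B,B')\le4(1+g)h.$$
Since $H(A,A',B,B')=4h-H(Z)$, it follows that $H(A+A')\le(1+5g)h$. Hence
$$H(A+A'\mid Z)-H(A\mid Z)\le6gh.$$

Apply (4) to $A$ conditioned on each value of $Z$. Let $\Omega$ record $Z$ and the resulting coset of $A$. Given $\Omega=\omega$, the table $A$ lies in a coset of a subspace $V_\omega$. Write $h_\omega$ for its conditional entropy. Then
$$\mathbb E[2h_\Omega-\dim V_\Omega]\ge(1-73g)h\ge h/2. \tag{5}$$

Fix $\omega$. Call $T$ *good* if $A[T]$ has conditional density at least $1/2$, and *bad* otherwise. Choose a maximal family of bad templates such that $V_\omega$ maps onto the direct sum of their table spaces. Let $s$ be the dimension of this sum and let $V'$ be the kernel of the map. Then
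$$h_\omega\le s/2+\dim V',\qquad\dim V'=\dim V_\omega-s,$$
so $\dim V'\ge2h_\omega-\dim V_\omega$. By maximality, every template that is full for $V'$ is good.

By Lemma 3 and (5), a uniform template is good for $\Omega$ with probability at least $\delta/2$. By Hoeffding's inequality, its dimension is below $k'/8$ with probability at most $e^{-k'/32}\le\delta/4$. So some fixed template of dimension at least $k'/8$ is good with probability at least $\delta/4$.

Let $E$ be the event that this template is good. The entropy of its table given $E$ is at least its entropy given both $E$ and $\Omega$, which proves the lemma. ∎

### 3) A profitable sequence of tests

Put $\tau=10^{-5}k$. The *profit* of a deterministic plan consisting only of tests is the entropy of its answer sequence minus $\tau$ times its expected number of tests.

**Lemma 5.** *Let $k$ be large and $\log(d+1)\le k^3$. Let $Y$ be a random nonnegative integer table of dimension $k$ with total at most $d$, and put $U=Y\bmod2$. If no plan has positive profit, then $H(U)<2^{(1-1/300)k}$.*

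*Proof.* Suppose otherwise. Take $T,j,E$ from Lemma 4, and put $p=\Pr(E)$. We construct a plan with positive profit.

The plan continues as long as both of the following hold, given the answers so far:

- the probability of $E$ is at least $p/8$;
- conditioned also on $E$, the density of $U[T]$ is at least $1/4$.

While they hold, Lemma 2 supplies a test whose entropy, given $E$ and the answers so far, is at least $\lfloor k/48\rfloor/864\ge2\tau+2$. Make this test. No test is repeated, so the plan terminates. Let $R$ be its answer sequence.

Given $E$, the plan stops because the first condition fails with probability at most $1/8$. Hence $H(U[T]\mid R,E)\le(\frac14+\frac18)2^j$, and
$$H(R)\ge p\,H(R\mid E)\ge p\,2^j/8. \tag{6}$$

Call a test *rich* if its entropy given the previous answers alone is at least $2\tau$, and *poor* otherwise. By the chain rule, the expected number of rich tests is at most $H(R)/(2\tau)$.

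For a poor test, conditioning on $E$ raises the entropy by at least 2. Two distributions on $d+1$ points at total variation distance $\theta$ have entropies differing by at most $\theta\log(d+1)+1$. So here $\theta\ge k^{-3}$. By Pinsker's inequality, the answer has conditional mutual information at least $(p/8)\cdot2k^{-6}$ with the indicator of $E$. That indicator has entropy at most one, so the expected number of poor tests is at most $4k^6/p$.

By (6), the profit is at least
$$\frac{H(R)}2-\frac{4\tau k^6}p\ge\frac{p\,2^j}{16}-\frac{4\tau k^6}p.$$
This is positive, because $p^22^j\ge2^{k/16-k/150}/16$. ∎

### 4) Completing the proof

Under the hypotheses of [P1], $k$ is large and $\log(d+1)\le k^3$. We learn $x[T]$ one binary digit at a time, starting with the lowest.

Suppose its lowest $i$ digits are known. Subtract them and divide by $2^i$ to get a nonnegative integer table $Y$ with total at most $d$. Tests on $Y$ are equivalent to tests on $x[T]$. We need to learn $U=Y\bmod2$.

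First run a plan of maximum profit among the finitely many plans on $Y$ that repeat no test. The empty plan has profit zero. So the expected number of tests is at most $1/\tau$ times the entropy of the answers, and that entropy equals the expected decrease in the entropy of $x$. At every outcome, no further plan has positive profit, since it could otherwise be appended. By Lemma 5, the posterior satisfies $H(U)<2^{(1-1/300)k}$.

Next put $b=\lceil k/600\rceil\ge(\log d)^{1/3}$, and partition the table into $2^{k-b}$ subcubes of dimension $b$. Visit them in order. For each one, audit the most likely value of $U$ on it, given everything known so far. This is an audit of a table of $x$ modulo $2^{i+1}$. If the guess is wrong, read all $2^b$ entries.

The most likely value of a random variable is wrong with probability at most its entropy. By the chain rule, the expected number of wrong guesses is at most $H(U)$. The expected cost of this stage is therefore at most
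$$2^{k-b}\lceil(7/4)^b\rceil+2^b\,2^{(1-1/300)k}\le4\cdot2^{(1-3\varepsilon)k}.$$
There are at most $k^3$ digits, so these stages together cost at most $2^{(1-\varepsilon)k}$ in expectation. On every branch, the total cost is at most $k^3(3^k+2\cdot2^k)\le4^k$. ∎

## Appendix B: Proof of [P2]

We use three elementary inequalities. Singleton templates and the all-box template give
$$\Phi(P)\le\min\{|P|,\,2^{(1-\varepsilon)w}\}. \tag{7}$$
For a subcube $C$, with $\Phi(P\cap C)$ computed inside $C$,
$$\Phi(P)\le\Phi(P\cap C)+\Phi(P\setminus C). \tag{8}$$
Indeed, the first family forces a function to vanish on $C$, and the second then forces it to vanish everywhere.

Finally, let $P_0,P_1\subseteq\{0,1\}^{w-1}$ be the two sections of $P$ in one coordinate. Then
$$\Phi(P)\le\Phi(P_0\cup P_1)+\Phi(P_0\cap P_1). \tag{9}$$
To see this, use the first family with $*$ in that coordinate to force $z_0+z_1=0$. Then $z_1$ is supported on $P_0\cap P_1$, and the second family, with $1$ in that coordinate, forces $z_1=0$.

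Inequality (9) is efficient when $P$ spans few edges of the hypercube. The next lemma handles the opposite case.

**Lemma 6.** *Let $P\subseteq\{0,1\}^w$ induce a subgraph of the hypercube with average degree at least $m>0$. Suppose $\log|P|\le Lm$, where $L\ge1$. Then:*

*(a) some subcube $C$ has $\log|P\cap C|\ge(1-\varepsilon)\dim C+\frac\varepsilon2mL^{-2L/\varepsilon}$;*

*(b) some subcube $C$ has $\log|P\cap C|\ge\frac1{16}\big(\sqrt{m/w}\,\dim C+mL^{-8}\big)$.*

*Proof.* Let $S$ be uniform on $P$. For a uniform $t$-subset $I$ of the coordinates, put
$$G(t)=\mathbb E_IH(S_I\mid S_{I^c}),\qquad g(t)=G(t)/t.$$
The entropy of $S_j$ given all other coordinates is the probability that $S$ has a neighbor in $P$ in direction $j$. Hence $g(1)\ge m/w$. The chain rule gives $g(t)\ge g(1)$, and by assumption $g(w)\le Lm/w$.

Define
$$D(t)=\mathbb E_I\sum_{j\in I}H(S_j\mid S_{I^c})-G(t).$$
Then $D(1)=0$. For $t\ge2$, the chain rule gives
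$$D(t)=t\big(G(t)-G(t-1)\big)-G(t)=t(t-1)\big(g(t)-g(t-1)\big).$$

Fix $\eta\in(0,1]$, and take the largest $t$ with $D(t)\le\eta G(t)$. For every $s>t$,
$$g(s)\ge g(s-1)\Big(1+\frac\eta{s-1}\Big)\ge g(s-1)\Big(\frac s{s-1}\Big)^\eta.$$
So $g(t)\le g(w)(t/w)^\eta$. Writing $\mu=tm/w$ and $G=G(t)$, we obtain
$$\mu\ge mL^{-1/\eta},\qquad\mu\le G\le L\mu. \tag{10}$$

We now choose a random subcube $C$ containing $S$. Choose $I$, and fix the coordinates outside $I$ to their values in $S$. For $j\in I$, let $p_j\le1/2$ be the probability of the rarer value of $S_j$ given $S_{I^c}$, breaking ties arbitrarily. Let $q_j\in[p_j,1]$ be a function of $p_j$, to be specified.

If $S_j$ takes the rarer value, leave coordinate $j$ free. Otherwise, independently, leave it free with probability $(q_j-p_j)/(1-p_j)$ and fix it to $S_j$ with the remaining probability. Given $I$ and $S_{I^c}$, coordinate $j$ is then free with probability $q_j$.

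Let $h_2$ be the binary entropy function. The $j$th symbol of $C$ carries conditional information $h_2(p_j)-q_jh_2(p_j/q_j)$ about $S_j$, with the last term read as zero if $q_j=0$. The symbols are generated independently given $S$, so their joint information about $S_I$ is at most the sum of these terms. Therefore
$$\mathbb E\log|P\cap C|\ge H(S\mid I,C)\ge\mathbb E\sum_{j\in I}q_jh_2(p_j/q_j)-\eta G. \tag{11}$$

For (a), take $q_j=2p_j$ and $\eta=\varepsilon/(2L)$. The expected sum in (11) equals $\mathbb E\dim C$. Edges in direction $j$ pair points having opposite values of $S_j$, so $S$ has such an edge with conditional probability at most $2p_j$. Hence $\mathbb E\dim C\ge\mu$. By (10) and (11),
$$\mathbb E\big[\log|P\cap C|-(1-\varepsilon)\dim C\big]\ge\varepsilon\mu-\eta L\mu=\varepsilon\mu/2.$$
Some outcome attains this bound, which proves (a).

For (b), take $q_j=\sqrt{p_j}$ and $\eta=1/8$. For $p\le1/2$,
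$$\sqrt p\,h_2(\sqrt p)\ge\tfrac p2\log\tfrac1p\ge\tfrac14h_2(p).$$
Also $G\le\mathbb E\sum_jh_2(p_j)\le9G/8$. So (11) gives $\mathbb E\log|P\cap C|\ge G/8$. Since $p\le h_2(p)/2$, the Cauchy–Schwarz inequality and (10) give
$$\mathbb E\dim C\le\Big(t\,\mathbb E\sum_jp_j\Big)^{1/2}\le\sqrt{tG}\le G\sqrt{w/m}.$$
Thus $\log|P\cap C|-\frac1{16}\sqrt{m/w}\,\dim C$ has expectation at least $G/16\ge mL^{-8}/16$. ∎

We now prove [P2]. Put
$$\Lambda=\log(16K),\qquad\lambda=1/\Lambda,\qquad L=16\Lambda^2,\qquad m=\ell/L.$$
Call a set *eligible* if it has at most $2^\ell$ points and lies in a cube of dimension at most $K\ell$. Suppose that $\sigma$ has the following property:

$(\ast)$ Every eligible $Q$ of average degree at least $m$ meets a subcube $C$ with $\Phi(Q\cap C)\le\sigma|Q\cap C|$.

We claim that every eligible $Q\subseteq\{0,1\}^v$ then satisfies
$$\Phi(Q)\le\sigma|Q|+|Q|^{1-\lambda}\prod_{i=1}^v\big(1+(m/i)^{1-\lambda}\big). \tag{12}$$
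We induct on $v$ and then on $|Q|$. The cases $v=0$ and $Q=\emptyset$ follow from (7). If the average degree is at least $m$, apply $(\ast)$ and (8). Otherwise some coordinate has $|Q_0\cap Q_1|\le(m/v)|Q|$. Apply (9), using $|Q_0\cup Q_1|+|Q_0\cap Q_1|=|Q|$. This proves (12).

Since $\Lambda\ge5$, we have $(KL)^\lambda=2\Lambda^{2/\Lambda}\le4$. The product in (12) is therefore at most
$$\exp\!\big(\Lambda m(v/m)^\lambda\big)\le\exp(4\Lambda m)\le2^{\ell/(2\Lambda)}.$$
If $c\le1/10$, then $1/(2\Lambda)\ge c/\sqrt K$. Hence
$$\Phi(P)\le\big(\sigma+2^{-c\ell/\sqrt K}\big)2^\ell. \tag{13}$$

Put $K'=16\sqrt{KL}$. Choose an absolute constant $K_0$ such that $K'\le K/(256L^{18})$ whenever $K>K_0$.

For $K\le K_0$, Lemma 6(a) and (7) give $(\ast)$ with $\sigma=2^{-c\ell/\sqrt K}$, provided the absolute constant $c$ is small enough. Then (13) proves [P2].

For $K>K_0$, we induct on $\lceil\log K\rceil$, noting that $2\le K'\le K/2$. For $Q$ as in $(\ast)$, Lemma 6(b) gives a subcube $C$ with
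$$\ell':=\log|Q\cap C|\ge\ell/(16L^9),\qquad\dim C\le K'\ell'.$$
By the choice of $K_0$, we have $\ell'/\sqrt{K'}\ge\ell/\sqrt K$. The induction hypothesis therefore gives $(\ast)$ with $\sigma=K'2^{-c\ell/\sqrt K}$. Since $K'+1\le K$, inequality (13) completes the proof. ∎

## Appendix C: Proof of Theorem 3

We first construct tests that determine $x$ once its values on a small exceptional set are known. We then remove the exceptional set. For bounded $n$, simply test every item.

### 1) Ordering the addresses

Write addresses of length $4r$ as words in $\Sigma^r$, where $\Sigma=\{0,1\}^4$, and put $N=16^r$. Let $e_1,\dots,e_4$ be the unit vectors of $\Sigma$. Call $e_1,e_2$ *low*, and call the twelve non-unit vectors *plain*. For a low symbol $s$, let $\bar s$ be the other one.

Order $\Sigma$ in *state* $s$ by
$$\text{plain symbols}<\bar s<s<e_3<e_4,$$
with a fixed order among the plain symbols. The state of a prefix is its last low symbol, or $e_1$ if it has none. Compare two words at their first difference, using the state of their common prefix. This defines a linear order on $\Sigma^r$.

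Any set of unit vectors is the trace on $\{e_1,\dots,e_4\}$ of a pattern: use stars in their positions and zeros elsewhere. So there is a triple $F_s$ of patterns whose indicators, on $(\bar s,s,e_3,e_4)$, are
$$f_1=(0,1,1,0),\qquad f_2=(0,1,0,1),\qquad f_3=(1,0,1,1).$$
Note that $f_1+f_2-f_3=(-1,2,0,0)$.

A *label* is one of these triples or a single symbol. Say that a label *isolates* a symbol $v$ if some integer combination of its indicators is nonzero at $v$ and zero at all later symbols. Say that it *isolates $v$ modulo 2* if some combination is odd at $v$ and even at all later symbols. Using $f_1+f_2-f_3$, $f_1$ and $f_2$, we see that:

- $F_s$ isolates $s,e_3,e_4$ in state $s$;
- $F_s$ isolates $\bar s,e_3,e_4$ modulo 2 in either state.

A single symbol isolates itself in both senses.

The tests of a word of $r$ labels are all concatenations of patterns from its labels. Such a word *covers* $u$ if, for some $j$, its $i$th label isolates $u_i$ for $i\le j$ and isolates $u_i$ modulo 2 for $i>j$. Here the state is that of $u_1\cdots u_{i-1}$.

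In this case, its answers and the values of $x$ on addresses before $u$ determine $x(u)$. To see this, take the tensor product of the isolating combinations $\varphi_i$, and put $M=\prod_{i\le j}\varphi_i(u_i)\ne0$. The coefficient of $u$ is an odd multiple of $M$, and that of every later address is an even multiple of $M$. Subtracting the earlier terms and dividing by $M$ reveals the parity of $x(u)\in\{0,1\}$.

### 2) Covering most addresses

Generate label words with an automaton that starts in state $e_1$. In state $s$, it may output $F_s$ or a plain symbol and stay in $s$. It may also output $\bar s$ and move to state $\bar s$; we call this a *switch*. Each state offers $3+12+1=16$ patterns. All the generated words together therefore have $N$ tests, counted with multiplicity. The *checksum* of a word is the sum of its switch positions.

Given $u$, place an extra $e_1$ at position 0. List in order the pairs $(p_1,p_1'),\dots,(p_J,p_J')$ of consecutive low positions that carry different symbols. For $1\le t\le J$, let $\Gamma_t$ be the generated word that copies the plain symbols of $u$, has switches at
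$$p_1',\dots,p_{t-1}',\ p_{t+1},\dots,p_J,$$
and has triples elsewhere.

We claim that $\Gamma_t$ covers $u$ with $j=p_t$. Through position $p_t$, the automaton's state equals the state of the prefix of $u$. A switch there outputs $u_i$, and each triple $F_s$ meets one of $s,e_3,e_4$.

After position $p_t$, the automaton's state is opposite to the next low symbol of $u$, if there is one. This holds initially. It is preserved because switches occur exactly at the low positions whose next low symbol differs. So a switch again outputs $u_i$, and each triple $F_s$ meets one of $\bar s,e_3,e_4$. This proves the claim.

From $\Gamma_t$ to $\Gamma_{t+1}$, the checksum decreases by $g_t=p_{t+1}-p_t'\ge0$. Put $L=\lfloor r/2^{20}\rfloor$, and take $u$ uniformly at random. Each aligned block $e_2e_1e_1e_2$ in $u$ contributes 1 to $\sum_tg_t$. The number of these blocks is binomial with mean $(4+o(1))L$. By Chebyshev's inequality, $\sum_tg_t\ge L$ except with probability $O(1/r)$.

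For an integer $\ell\ge1$ and a uniform offset $\theta\in\mathbb Z_L$, select the generated words whose checksum modulo $L$ lies in $\{\theta,\dots,\theta+\ell-1\}$. They have at most $\ell N/L$ tests in expectation.

If $\sum_tg_t\ge L$, the checksums of $\Gamma_1,\dots,\Gamma_J$ descend through a full period. At most $\sum_t(g_t-\ell)_+$ offsets then select none of these words. The stretches from $p_t'$ to $p_{t+1}$ are disjoint, and each omits one of the low symbols. So this sum is at most the number of length-$\ell$ windows of $u$ that omit a low symbol, whose expectation is at most $2r(15/16)^\ell$.

Let $S_\ell$ be the selected tests, and let $E_\ell$ be the set of $u$ for which no $\Gamma_t$ is selected. By Markov's inequality, some offset gives both
$$|S_\ell|=O(\ell N/r),\qquad|E_\ell|=O\big(((15/16)^\ell+1/r)N\big). \tag{14}$$
Decoding the addresses in order, we recover $x$ from the answers to $S_\ell$ and the values on $E_\ell$.

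### 3) Removing the exceptional set

Fix at most seven address bits in all possible ways, so that we may assume $w=8r$. View $x$ as an $N\times N$ matrix. Put $E_0=\Sigma^r$, and choose $m=O(\log r)$ with $(15/16)^m\le1/r$. An *$\ell$-line* is a row if $\ell$ is odd and a column if $\ell$ is even.

For $\ell=1,\dots,m$, apply $S_\ell$ to every $\ell$-line indexed by $E_{\ell-1}$. Also test every entry of the $(m+1)$-lines indexed by $E_m$. All of these are wildcard tests.

Decode backward. The $(\ell+1)$-lines indexed by $E_\ell$ supply the exceptional values of every $\ell$-line. They therefore determine the $\ell$-lines indexed by $E_{\ell-1}$. At $\ell=1$, all rows are known.

By (14), the number of tests is
$$N|E_m|+\sum_{\ell=1}^m|E_{\ell-1}|\,|S_\ell|=O\!\left(\frac{N^2}r\Big(1+\sum_{\ell\ge1}\ell(15/16)^\ell+\frac{m^2}r\Big)\right)=O\!\left(\frac n{\log n}\right).$$
There are at most $N$ generated words and $L$ offsets, so the construction and the decoding take time polynomial in $n$. ∎
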